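# Instance-Wise Comparison of Power Rates of Hybrid Steepest Descent Algorithms for Equilibrium Problems and Infinitely Many Strict Pseudo-Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid steepest descent can treat infinitely many constraints through weighted averages or through $W$-mappings. We compare the norm errors of the two schemes on each individual problem. For comparable weights and suitable harmonic step sizes, an error $O(k^{-a})$, $0<a\le1$, for one scheme forces an error $O(k^{-a/(4-2a)})$ for the other. For nonproportional weights this exponent is sharp in both directions. A deterministic algorithm can guarantee the better of the two power rates if the number of steps is squared. For nonproportional weights, no smaller power gives this guarantee with uniform constants. For mappings of gradient type, such as projections, no slowdown is needed: one accelerated algorithm attains every rate $a\le1$ attained by any scheme in a large class.

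## 1. Introduction

Throughout, $X$ is a nonempty closed convex subset of a real Hilbert space $H$. For $i\ge1$, let $S_i:X\to X$ be a $\kappa_i$-strict pseudo-contraction. Thus $0\le\kappa_i<1$ and
$$\|S_ix-S_iy\|^2\le\|x-y\|^2+\kappa_i\|(I-S_i)x-(I-S_i)y\|^2 .$$
For $\theta_i\in[\kappa_i,1)$, the mapping $T_i=(\theta_iI+(1-\theta_i)S_i)P_X$ is nonexpansive on $H$ and has the same fixed points as $S_i$ [2].

Let $F:X\times X\to\mathbb R$ vanish on the diagonal and satisfy $F(x,y)+F(y,x)\le0$. Assume it is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$. Its resolvent $J_rx$ is the unique $z\in X$ with
$$F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in X.$$
The mapping $J_r$ is firmly nonexpansive, and its fixed points are the equilibrium points of $F$ [3]. Fix $r>0$, put $T_0=J_r$, and assume that $\Omega=\bigcap_{i\ge0}\operatorname{Fix}(T_i)\neq\emptyset$.

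Let $A:H\to H$ be Lipschitzian and $\eta$-strongly monotone. Let $V:H\to H$ be $l$-Lipschitzian, with $\mu=\eta-l>0$, and put $G=A-V$. We seek the unique $p\in\Omega$ with
$$\langle Gp,x-p\rangle\ge0\quad\text{for all }x\in\Omega. \tag{1}$$
The descendants of Yamada's hybrid steepest descent method [4] considered here have the form
$$x_{k+1}=y_k-\alpha_k(Ay_k-Vx_k), \tag{2}$$
where $y_k$ is obtained from $x_k$ by means of the $T_i$. Duan [1] proved strong convergence for
$$y_k=\beta_kx_k+(1-\beta_k)N_kJ_{r_k}x_k, \tag{3}$$
with $N_k$ equal to the average of He and Sun [5],
$$L_k=\frac{\sum_{i=1}^k\omega_iT_i}{\sum_{i=1}^k\omega_i},\qquad \omega_i>0,\quad\sum_{i\ge1}\omega_i=1 .$$
(The scalar factors in front of $A$ and $V$ in [1] are absorbed into these operators.) The older choice [6, 7] is $N_k=W_k=U_{k,1}$, where
$$U_{k,k+1}=I,\qquad U_{k,i}=t_iT_iU_{k,i+1}+(1-t_i)I. \tag{4}$$
We speak of the *$L$-scheme* and the *$W$-scheme*. The weights of the latter are $\pi_i=t_1\cdots t_i$.

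Following Rhoades [8], Duan calls one iteration faster than another if its error is no larger at every step, and reports an example favouring the $L$-scheme. This raises two questions. What does the speed of one scheme on a given problem imply about the other? Is some algorithm always as fast as both?

Comparing upper estimates cannot answer such questions, as Zălinescu [9] points out. The quantitative results of Körnlein [10], and the weight-dependent estimates for $W$-mappings in [11], give upper estimates for a given scheme. What is needed is a converse theorem, which extracts information about the problem from an observed rate. Such theorems are classical for linear ergodic means [12] and linear Tikhonov regularization [13].

In this paper we prove a converse theorem for (2), with no error bound or constraint qualification assumed. Say that a sequence *has rate $a$* if $\|x_k-p\|\le Bk^{-a}$ for some $B$ and all $k$. Under the parameter assumptions of Section 2 we obtain the following.

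1. Rate $a\le1$ for any admissible scheme implies rate $a/(4-2a)$ for every regular scheme. The existence of a power rate is equivalent to a Hölder-type inequality for the problem (Theorem 5).
2. For nonproportional weights this exponent is sharp, both from $L$ to $W$ and from $W$ to $L$ (Theorem 9).
3. Squaring the number of steps suffices to match the better rate of the two schemes (Theorem 6). For nonproportional weights, no deterministic algorithm does this, with uniform constants, using a smaller power (Theorem 10).
4. For families of gradient type, one algorithm matches every rate $a\le1$ of every admissible scheme with no slowdown (Theorem 7).

## 2. Preliminaries

We always assume that $\{\beta_k\}$ lies in a compact subinterval of $(0,1)$, and that
$$r\le r_k\le\bar r,\qquad 0<t_i\le\bar t<1,\qquad \bar\omega_k:=\sum_{i>k}\omega_i=O(1/k).$$
Put $\omega_0=1$ and $g=-Gp$. Let $\ell$ be the sum of the Lipschitz constants of $A$ and $V$.

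Constants $C,c>0$ may depend on the parameter sequences, on $\eta,l,\ell,a,B$, on the number $K$ below, and on upper bounds for $\|g\|$ and the initial error. They do not depend on $k$, $n$, $H$, or otherwise on the mappings.

The operator $R_i=I-T_i$ is monotone and 2-Lipschitzian. Writing $d_i(v)=\langle R_iv,v-p\rangle$, we have
$$2d_i(v)=\|v-p\|^2-\|T_iv-p\|^2+\|R_iv\|^2\ge\|R_iv\|^2. \tag{5}$$
Define
$$\varphi_i(x)=\inf_{v\in H}\{d_i(v)+\|x-v\|^2\},\qquad E=\sum_{i\ge0}\omega_i\varphi_i .$$
Using $\|R_ix\|\le\|R_iv\|+2\|x-v\|$ for the lower bound, and $v=p$ or $v=x$ for the upper bound, we get
$$\tfrac18\|R_ix\|^2\le\varphi_i(x)\le\min\{\|x-p\|^2,\ \|x-p\|\,\|R_ix\|\}. \tag{6}$$

The family is *of gradient type* if $R_i=\nabla f_i$ with $f_i$ convex, for every $i\ge0$. Projections and proximal mappings are examples, as is $J_r$ when $F(x,y)=\phi(y)-\phi(x)$. In this case we normalize $f_i(p)=0$, so that $0\le f_i(x)\le\|x-p\|^2$, and put $f=\sum_{i\ge0}\omega_if_i$.

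For $\Phi=E$ or $\Phi=f$, let
$$\delta_\Phi(\Lambda)=\sup_{x\in H}\Big\{\langle g,x-p\rangle-\frac\mu4\|x-p\|^2-\Lambda\Phi(x)\Big\},\qquad\Lambda>0 .$$
This function is nonincreasing, with values in $[0,\|g\|^2/\mu]$. It is modelled on variational source conditions [14] and on the penalization conditions of [15].

**Definition 1.** Let $\{x_k\}$ satisfy (2) with $0<\alpha_k\le1$, and put $D_k=\|x_k-p\|^2-\|y_k-p\|^2$.

The sequence is *admissible* if $\inf_kk\alpha_k>0$ and, for some $K$, every step has a finite representation with coefficients $c_j\ge0$ such that

- (S1) $x_k-y_k=\sum_jc_jR_{i_j}v_j$ and $\|v_j-p\|\le\|x_k-p\|$;
- (S2) $\sum_jc_jd_{i_j}(v_j)\le KD_k$;
- (S3) $\sum_{j:\,i_j=i}c_j\le K\omega_i$ for every $i$.

The sequence is *regular* if $\alpha_k=\alpha/(k+k_0)$ with $\alpha\mu>1$ and, for some $K$,

- (S4) $\|x_k-y_k\|^2+\sum_{i\le k}\omega_i\varphi_i(x_k)\le KD_k$.

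**Lemma 2.**

(i) *The $L$-scheme satisfies (S1)–(S4). The $W$-scheme satisfies (S1) and (S2). It satisfies (S3) if $\pi_i=O(\omega_i)$, and (S4) if $\omega_i=O(\pi_i)$. The same holds for an $L$-scheme with other weights in the role of $\pi_i$. Indices with $T_i=I$ may be disregarded.*

(ii) *Let the family be finite. Suppose $y_k$ is obtained from $x_k$ by a bounded number of convex combinations and steps $v\mapsto v-cR_iv$ with $0\le c\le\bar c<1$. Then (S1)–(S3) hold, however these operations depend on $k$ and on the problem.*

*Proof.* (i) We drop the index $k$ from $x,y,N,D,\beta$. Put
$$x'=J_{r_k}x,\qquad v_0=x'+(r/r_k)(x-x').$$
The definition of the resolvent gives $J_rv_0=x'$, so $x-x'=(r_k/r)R_0v_0$. Since $\langle x-x',x'-p\rangle\ge0$, each of
$$(r_k/r)d_0(v_0),\qquad\|x-v_0\|^2,\qquad\|x-x'\|^2$$
is at most $\|x-p\|^2-\|x'-p\|^2$. Moreover,
$$D=(1-\beta)\big(\|x-p\|^2-\|Nx'-p\|^2\big)+\beta(1-\beta)\|x-Nx'\|^2 .$$
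Hence these three quantities are at most $CD$. So are $\|x-y\|^2$, $\|x'-Nx'\|^2$ and $\Delta:=\|x'-p\|^2-\|Nx'-p\|^2$.

We claim that there are points with $\|v_i-p\|\le\|x'-p\|$ such that
$$x'-Nx'=\sum_{i=1}^kc_iR_iv_i,\qquad\sum_{i=1}^kc_i\big(d_i(v_i)+\|v_i-x'\|^2\big)\le CD. \tag{7}$$
For $L_k$, take $v_i=x'$ and $c_i=\omega_i/(1-\bar\omega_k)$. Then $2\sum c_id_i(x')=\Delta+\|x'-Nx'\|^2$.

For $W_k$, take $v_i=U_{k,i+1}x'$ and $c_i=\pi_i$, and put $w_i=T_iv_i-x'$. Unfolding (4) gives the first identity in (7), and also
$$\Delta=\sum_{i=1}^k\pi_i\big(\|v_i-p\|^2-\|T_iv_i-p\|^2+(1-t_i)\|w_i\|^2\big);$$
compare the componentwise estimates in [11]. We have $v_k=x'$, and for $i<k$,
$$\pi_i\|v_i-x'\|^2=\pi_it_{i+1}^2\|w_{i+1}\|^2\le\pi_{i+1}\|w_{i+1}\|^2 .$$
Since $R_iv_i=(v_i-x')-w_i$, identity (5) gives (7).

All assertions follow from (7) and the estimates for $v_0$. For (S4), use $\varphi_i(x)\le d_i(v_i)+2\|v_i-x'\|^2+2\|x'-x\|^2$.

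(ii) By (5), a step $v\mapsto v-cR_iv$ decreases the squared distance to $p$ by at least $2(1-\bar c)c\,d_i(v)$. By induction and convexity of the squared norm, every computed point $y$ has a representation (S1) with
$$2(1-\bar c)\sum_jc_jd_{i_j}(v_j)\le\|x_k-p\|^2-\|y-p\|^2,$$
and with $\sum_jc_j$ at most the number of operations. ∎

The next lemma is the converse theorem.

**Lemma 3.** *Let an admissible sequence satisfy $\|x_k-p\|\le\varepsilon\le B$ for $n\le k\le2n$. Then:*

(i) $\delta_E\big(C(n+n^2\varepsilon)\big)\le C\varepsilon$.

(ii) *For a family of gradient type, $\delta_f(Cn)\le C\varepsilon$.*

(iii) *If $\langle R_{i_j}v_j,x-v_j\rangle\le0$ for all terms of steps $n,\dots,2n-1$, then*
$$\langle g,x-p\rangle\le\frac\mu4\|x-p\|^2+C\varepsilon.$$
*This part does not need (S3).*

(iv) $\|g\|\le Cn\varepsilon$.

*Proof.* Let $\tau=\sum_{k=n}^{2n-1}\alpha_k$, so that $\tau\ge c$. Sums over $j$ now include all terms of these $n$ steps. We can write
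$$x_{k+1}=y_k+\alpha_k(g-h_k),\qquad h_k=(Ay_k-Ap)-(Vx_k-Vp),$$
where $\|h_k\|\le\ell\varepsilon$. Summation and (S1) give
$$\Big\|g-\frac1\tau\sum_jc_jR_{i_j}v_j\Big\|\le\Big(\frac2\tau+\ell\Big)\varepsilon. \tag{8}$$
Since $\|R_{i_j}v_j\|\le2\varepsilon$ and $\sum_jc_j\le2Kn$, this proves (iv).

Next, $\|x_{k+1}-p\|^2-\|y_k-p\|^2\le2\varepsilon\alpha_k(\|g\|+\ell\varepsilon)$. By (S2) and telescoping,
$$\frac1\tau\sum_jc_jd_{i_j}(v_j)\le K\Big(\frac{\varepsilon^2}\tau+2\varepsilon(\|g\|+\ell\varepsilon)\Big)\le C\varepsilon. \tag{9}$$
From (8), (9) and Young's inequality, every $x\in H$ satisfies
$$\langle g,x-p\rangle\le\frac\mu4\|x-p\|^2+C\varepsilon+\frac1\tau\sum_jc_j\langle R_{i_j}v_j,x-v_j\rangle. \tag{10}$$
This proves (iii). In the gradient case $\langle R_iv,x-v\rangle\le f_i(x)$, so (S3) gives (ii).

For (i), let $\|v-p\|\le\varepsilon$ and $x'\in H$. By monotonicity and (5),
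$$\begin{aligned}\langle R_iv,x-v\rangle&\le\langle R_iv,x-x'\rangle+\langle R_ix',x'-v\rangle\\&\le d_i(v)+\tfrac12\|x-x'\|^2+d_i(x')+\varepsilon\sqrt{2d_i(x')}.\end{aligned}$$
Use $\sqrt{2d}\le1/n+nd/2$ and take the infimum over $x'$. This gives
$$\langle R_iv,x-v\rangle\le d_i(v)+\varepsilon/n+(1+n\varepsilon)\varphi_i(x).$$
By (9) and (S3), the last term of (10) is therefore at most $C\varepsilon+C(n+n^2\varepsilon)E(x)$. ∎

By (iv), an admissible sequence cannot have a rate $a>1$ unless $Gp=0$.

**Lemma 4.** *If $\delta_E(\Lambda)\le C\Lambda^{-s}$ with $0<s\le1$, then every regular sequence has rate $s/2$.*

*Proof.* Put $\epsilon_k=\|x_k-p\|$. Since $\|y_k-p\|^2=\epsilon_k^2-D_k\le\epsilon_k^2$, expanding (2) gives
$$\epsilon_{k+1}^2\le(1-2\mu\alpha_k)\epsilon_k^2-(1-2\eta\alpha_k)D_k+2\alpha_k\langle g,y_k-p\rangle+\alpha_k^2(\|g\|+\ell\epsilon_k)^2 .$$
Take $\Lambda_k=ck$, with $c$ so small that $\Lambda_k\bar\omega_k\le\mu/8$ and $2K\alpha_k\Lambda_k\le1/4$. By (6) and (S4), $E(x_k)\le KD_k+\bar\omega_k\epsilon_k^2$. Hence
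$$2\alpha_k\langle g,x_k-p\rangle\le2\alpha_k\delta_E(\Lambda_k)+\tfrac34\mu\alpha_k\epsilon_k^2+\tfrac14D_k .$$
Again by (S4),
$$2\alpha_k\langle g,y_k-x_k\rangle\le\tfrac14D_k+4K\alpha_k^2\|g\|^2 .$$
As soon as $\alpha_k\le\min\{1/(4\eta),\mu/(8\ell^2)\}$, these estimates give
$$\epsilon_{k+1}^2\le(1-\mu\alpha_k)\epsilon_k^2+Ck^{-1-s}.$$
For large $k$ we have $\mu\alpha_k-s/k\ge(\alpha\mu-1)/(2k)$. Since $(k+1)^{-s}\ge k^{-s}(1-s/k)$, induction yields $\epsilon_k^2\le Ck^{-s}$. The initial steps are covered by $\epsilon_{k+1}\le(1+\ell)\epsilon_k+\|g\|$. ∎

## 3. Main Results

**Theorem 5.** *If an admissible sequence has rate $a\in(0,1]$, then every regular sequence for the same problem satisfies*
$$\|x_k-p\|\le Ck^{-a/(4-2a)}.$$
*Moreover, with $\rho(x)^2=\sum_{i\ge0}\omega_i\|x-T_ix\|^2$, the following are equivalent:*

(a) *some admissible sequence has a positive rate;*

(b) *there are $M>0$ and $s\in(0,1]$ such that*
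$$\langle Gp,p-x\rangle\le\frac\mu4\|x-p\|^2+M\rho(x)^s\quad\text{for all }x\in H;$$

(c) *every regular sequence has a positive rate.*

*Proof.* *Step 1: transfer of the rate.* Lemma 3(i) with $\varepsilon=Bn^{-a}$ gives $\delta_E(Cn^{2-a})\le Cn^{-a}$ for all $n$. Since $\delta_E$ is bounded and nonincreasing,
$$\delta_E(\Lambda)\le C\Lambda^{-a/(2-a)}\quad\text{for all }\Lambda>0. \tag{11}$$
Now apply Lemma 4.

*Step 2: the equivalence.* Assume (a), with a rate $a\le1$. The inequality in (b) is automatic if $\|x-p\|\ge4\|g\|/\mu$. Otherwise (6) gives $E(x)\le C\rho(x)$, and by (11),
$$\langle g,x-p\rangle-\frac\mu4\|x-p\|^2\le\inf_{\Lambda>0}C\big(\Lambda^{-a/(2-a)}+\Lambda\rho(x)\big)\le C\rho(x)^{a/2}.$$
If (b) holds, then $E\ge\rho^2/8$ gives $\delta_E(\Lambda)=O(\Lambda^{-s/(2-s)})$, and Lemma 4 gives (c). Finally, the $L$-scheme with the step sizes of a regular sequence is both regular and admissible. So (c) implies (a). ∎

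If both schemes are run, an outer approximation in the manner of Haugazeau [16] gives a better exponent.

**Theorem 6.** *Run the $L$-scheme and the $W$-scheme for $2n$ steps, each with $\inf_kk\alpha_k>0$. Let $\Gamma_n$ be the intersection of the half-spaces $\{x:\langle R_{i_j}v_j,x-v_j\rangle\le0\}$ arising in the two runs. Let $\hat x_n$ solve (1) with $\Gamma_n$ in place of $\Omega$. If either scheme has rate $a$, then*
$$\|\hat x_n-p\|\le Cn^{-a/2}.$$
*Thus $\{\hat x_{k^2}\}$ has rate $a$. Computing $\hat x_n$ needs no further evaluations of the $T_i$.*

*Proof.* The vectors $v_j$ and $R_{i_j}v_j$ in the proof of Lemma 2 are available from the runs. By (5), $p\in\Gamma_n$. Hence
$$\mu\|\hat x_n-p\|^2\le\langle G\hat x_n-Gp,\hat x_n-p\rangle\le\langle g,\hat x_n-p\rangle .$$
Apply Lemma 3(iii) to the scheme that has rate $a$. ∎

For families of gradient type, acceleration compensates for the square root. We use Nesterov's method [17] in the form of [18, Theorem 4.4], whose proof holds in any Hilbert space. If $\Psi$ is convex with an $M$-Lipschitzian gradient and has a minimizer $v^*$, then $N$ gradient evaluations starting from $w$ give a point $w^+$ with
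$$\Psi(w^+)-\Psi(v^*)\le2M\|w-v^*\|^2/(N+1)^2. \tag{12}$$
Applying this method to penalized problems is standard [19]. The point here is the guarantee relative to other schemes.

Put
$$h=\mu/\ell^2,\qquad q=(1-\mu^2/\ell^2)^{1/2},\qquad\bar q=(1+q)/2.$$
Fix $\varrho\in(1,1/\bar q)$ and $w_0\in H$. At stage $j\ge0$, let $\Lambda_j=\varrho^{2j}$. Let $m_j$ be the least index with $\Lambda_j\bar\omega_{m_j}\le\mu/4$, and put $f^j=\sum_{i\le m_j}\omega_if_i$. Starting from $w_j$, apply
$$n_j=\big\lceil8\sqrt{1+4h\Lambda_j}/(1-q)\big\rceil$$
steps of Nesterov's method to
$$\Psi_j(v)=\tfrac12\|v-w_j+hGw_j\|^2+h\Lambda_jf^j(v),$$
and call the result $w_{j+1}$. A gradient of $\Psi_j$ costs one *sweep*, that is, one evaluation of $T_0,\dots,T_{m_j}$ at a common point. No function values are needed.

**Theorem 7.** *Let the family be of gradient type, and let $\bar w_n$ be the last $w_j$ completed within $n$ sweeps. Then $\bar w_n\to p$ strongly. If any admissible sequence has rate $a\in(0,1]$, then*
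$$\|\bar w_n-p\|\le Cn^{-a}.$$
*The algorithm depends neither on $a$ nor on that sequence.*

*Proof.* *Step 1: one stage is a contraction.* The minimizer $v_j^*$ of $\Psi_j$ is the image of $w_j$ under $\operatorname{prox}_{h\Lambda_jf^j}\circ(I-hG)$. This mapping is a $q$-contraction, and its fixed point $z_j$ solves
$$Gz_j+\Lambda_j\nabla f^j(z_j)=0.$$
The function $\Psi_j$ is 1-strongly convex, with a $(1+4h\Lambda_j)$-Lipschitzian gradient. By (12),
$$\|w_{j+1}-v_j^*\|\le\frac{1-q}4\|w_j-v_j^*\|\le\frac{1-q}2\|w_j-z_j\|.$$
Hence $\|w_{j+1}-z_j\|\le\bar q\|w_j-z_j\|$, and
$$\|w_{j+1}-p\|\le\bar q\|w_j-p\|+2\|z_j-p\|. \tag{13}$$

*Step 2: the error of $z_j$.* Take the inner product of its equation with $z_j-p$. By convexity,
$$\mu\|z_j-p\|^2+\Lambda_jf^j(z_j)\le\langle g,z_j-p\rangle .$$
Since $f(x)\le f^j(x)+\bar\omega_{m_j}\|x-p\|^2$, we obtain
$$\frac\mu2\|z_j-p\|^2\le\delta_f(\Lambda_j). \tag{14}$$

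*Step 3: strong convergence.* Suppose that $\delta_f(\Lambda_j)$ stays above a positive number. Near-maximizers $\xi_j$ are then bounded and satisfy $f(\xi_j)\to0$ and $\liminf\langle g,\xi_j-p\rangle>0$. Each $f_i$ is weakly lower semicontinuous, so a weak cluster point lies in $\Omega$. This contradicts (1). Thus $\delta_f(\Lambda_j)\to0$, and (13), (14) give $w_j\to p$.

*Step 4: the rate.* Lemma 3(ii) gives $\delta_f(\Lambda)\le C\Lambda^{-a}$, so $\|z_j-p\|\le C\varrho^{-aj}$. Since $\bar q\varrho^a<1$, inequality (13) gives $\|w_j-p\|\le C\varrho^{-aj}$. If $\bar w_n=w_j$, then $n<n_0+\dots+n_j\le C\varrho^j$. ∎

For example, take $\omega_i$ proportional to $i^{-4}$ for $i\ge1$. The $n$th sweep then uses $O(n^{2/3})$ mappings. Theorem 7 covers every $W$-scheme and every $L$-scheme with geometric weights, provided $\inf_kk\alpha_k>0$. For a finite family it covers all schemes of Lemma 2(ii) with such step sizes, even those tuned with knowledge of $p$.

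## 4. Examples and Comparison of Rates

In this section $X=H$, $F=0$, $A=I$, $V\equiv u$, and $T_i=I$ for $i\ge4$. We take
$$x_1=u,\qquad\beta_k=\tfrac12,\qquad\alpha_k=2/(k+2).$$
Both schemes are then admissible and regular, and $g=u-p$. We assume
$$\omega_2/\omega_1\ne t_2. \tag{15}$$

For $k\ge3$, either scheme can be written as
$$x_{k+1}=\alpha_ku+(1-\alpha_k)\big(x_k-\tfrac12\vartheta_kZx_k\big),\qquad Zx=\sum_{i=1}^3c_iR_iv_i, \tag{16}$$
where $1\le\vartheta_k\le1+C/k$. For the $L$-scheme, $c_i=\omega_i$ and $v_i=x$. For the $W$-scheme, $c_i=\pi_i$ and
$$v_3=x,\qquad v_2=x-t_3R_3x,\qquad v_1=x-t_2(t_3R_3x+R_2v_2).$$
Condition (15) says that the two vectors $(c_1,c_2)$ are linearly independent.

**Lemma 8.** *Let $0<a\le1$. Suppose that $z_k\to p$ and*
$$\sum_{j\ge k}\|z_{j+1}-z_j\|\le Ck^{-a},\qquad\|Zz_k-2\alpha_kg\|\le Ck^{-1-a}.$$
*Then the sequence (16) satisfies $\|x_k-p\|\le Ck^{-a}$.*

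*Proof.* The mapping $x_k\mapsto x_{k+1}$ is a contraction with constant $k/(k+2)$. It moves $z_k$ by
$$\alpha_k(p-z_k)+\alpha_kg-\tfrac12(1-\alpha_k)\vartheta_kZz_k=O(k^{-1-a}).$$
Thus $b_k=k(k+1)\|x_k-z_k\|$ satisfies
$$b_{k+1}\le b_k+Ck^{1-a}+Ck^2\|z_{k+1}-z_k\| .$$
Summing over dyadic blocks gives $b_k\le Ck^{2-a}$. ∎

**Theorem 9.** *Assume (15) and let $0<a\le1$. Designate either scheme as fast and the other as slow. For every large $n$ there is a problem in $\mathbb R^3$ with $\|u-p\|\le2$ such that the fast scheme has error at most $Ck^{-a}$ for all $k$, while the slow scheme satisfies*
$$\max_{n\le k\le2n}\|x_k-p\|\ge\tfrac1{10}\,n^{-a/(4-2a)} .$$
*In $\ell^2$ there is a single problem on which the fast scheme has rate $a$ and the slow scheme has no rate larger than $a/(4-2a)$.*

*Proof.* *Step 1: the mappings.* Write points of $H=\mathbb R\times\mathbb C$ as $(s,\zeta)$. We shall choose a small constant $\gamma\le1/2$ and then a large constant $K_0$. Put
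$$\lambda=n^{1/(2-a)},\quad b=\lambda^{-a/2},\quad\kappa=\gamma\lambda^{a-1},\quad\theta=\kappa b,\quad u=(1,b).$$
Then $\lambda\le n$ and $n\theta^2=\gamma^2$. With $(c_1,c_2)$ the weights of the slow scheme, define
$$T_1(s,\zeta)=((1-\kappa)s,e^{\mathrm ic_2\theta}\zeta),\qquad T_2(s,\zeta)=((1-\kappa)s,e^{-\mathrm ic_1\theta}\zeta).$$

For either scheme $Z=P+QR_3$, with $P$ and $Q$ linear. For the $L$-scheme, $P=\omega_1R_1+\omega_2R_2$ and $Q=\omega_3I$. For the $W$-scheme,
$$P=t_1\big(I-T_1((1-t_2)I+t_2T_2)\big),\qquad Q=\pi_3T_1T_2.$$
Let $P_1,Q_1$ and $P_2,Q_2$ be their multipliers on the two coordinates. We have $c\kappa\le P_1\le C\kappa$ and $c\le Q_1\le|Q_2|$. A first-order expansion in $\theta$ and (15) give, for large $n$,
$$|P_2|\le C\theta^2\ \text{ for the slow scheme},\qquad|P_2|\ge c\theta\ \text{ for the fast scheme}.$$
These constants do not depend on $\gamma$ or $K_0$.

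Using the fast scheme's $Q$, put $\nu=(1,bQ_1/Q_2)$. Let $T_3$ be the projection onto $\{x:\langle\nu,x\rangle\le K_0b^2\}$. Then $\Omega=\{0\}$ and $g=u$.

*Step 2: the slow scheme.* Write $x_k=(s_k,\zeta_k)$. The first coordinate of $QR_3x$ is nonnegative, so
$$s_{k+1}^+\le\alpha_k+(1-\alpha_k)(1-c\kappa)s_k^+ .$$
Multiplying by $(k+1)(k+2)$ and summing a geometric series gives $s_k\le C/(\kappa k)$. In particular $s_k\le Cb^2/\gamma$ for $k\ge n$, with $C$ independent of $K_0$. Take $K_0=C/\gamma+1$.

Suppose that $|\zeta_k|\le b/10$ for $n\le k\le2n$. Then $R_3x_k=0$ at these steps, and (16) gives
$$\operatorname{Re}(\zeta_{k+1}-\zeta_k)\ge\tfrac9{10}\alpha_kb-C\theta^2b .$$
Since $\sum_{k=n}^{2n-1}\alpha_k\ge1$ for large $n$, summation gives $b/5\ge9b/10-C\gamma^2b$. This is false for small $\gamma$. As $b=n^{-a/(4-2a)}$, the lower bound follows.

*Step 3: the fast scheme.* Let $w=P^{-1}g=(1/P_1,b/P_2)$. For large $n$,
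$$\|w\|\le C/\kappa,\qquad\langle\nu,w\rangle\ge1/P_1-b^2/|P_2|\ge c/\kappa .$$
Since $Q\nu=Q_1g$, every $\rho\ge0$ satisfies
$$Z(\rho w)=\Big[\rho+Q_1\|\nu\|^{-2}\big(\rho\langle\nu,w\rangle-K_0b^2\big)^+\Big]g .$$
Choose $\rho_k$ so that the bracket equals $2\alpha_k$. Then $\rho_k$ decreases to zero, and
$$\|\rho_kw\|\le C\min\{\lambda^{1-a}/k,\ \lambda^{-a}+1/k\}\le Ck^{-a}.$$
Apply Lemma 8 with $z_k=\rho_kw$.

*Step 4: a single problem.* For all large $j$, take the example with $n=2^{j^2}$ and scale its lengths by $2^{-j}$. Form the Hilbert direct sum. Both schemes act separately on the summands, which gives the last assertion. ∎

Thus neither scheme is always faster in the sense of Rhoades, even up to a constant factor.

We finally consider arbitrary deterministic algorithms. Such an algorithm knows $u$ and the parameters, and evaluates the $T_i$ at adaptively chosen points.

**Theorem 10.** *Assume (15), let $H$ be infinite-dimensional, and let $0<a\le1/2$. For every deterministic algorithm and every large $n$, there is a problem of the above form with $\|u-p\|\le2$ such that:*

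(i) *one of the two schemes has error at most $Ck^{-a}$ for all $k$;*

(ii) *the algorithm's output after $n$ evaluations has error at least*
$$c\,n^{-a(1+a)/2}/\sqrt{\log n}.$$

*Proof.* We construct two candidate solutions. The first two mappings draw each scheme towards its own candidate. The third decides which candidate is correct, but does not reveal this in $n$ evaluations.

*Step 1: the first two mappings.* Put
$$m=n+1,\quad\lambda=m^{1+a},\quad b=(\lambda^a\log\lambda)^{-1/2},\quad\kappa=\lambda^{a-1},\quad\theta=\frac{m^{-a}}{b\sqrt{2m}} .$$
Associate $\sigma=1$ with the $L$-scheme and $\sigma=-1$ with the $W$-scheme. Denote their weights by $c_i^\sigma$, and consider the two equations
$$\sum_{j=1}^2c_j^\sigma e^{\sigma\gamma_j/K_0}(\gamma_j+\sigma)=0,\qquad\sigma=\pm1. \tag{17}$$
At $1/K_0=0$ they form a nonsingular linear system for $(\gamma_1,\gamma_2)$, by (15). By the implicit function theorem we can fix a solution with $K_0\ge1+\max_j|\gamma_j|$.

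Write points of $H=\mathbb R\times\mathbb R\times H'$ as $(s,\zeta,\xi)$. Let $u=(1,0,0)$, $\nu_j=(1,\gamma_jb,0)$ and $h=K_0b^2$. Define $\psi(t)=0$ for $t\le h$, and
$$\psi(t)=\int_h^t\min\{1,e^{v/h}/(\lambda^2h)\}\,dv\quad\text{for }t\ge h.$$
For large $n$ we have $\|\nu_j\|^2\le2$. Since $\psi$ is nondecreasing and 1-Lipschitzian, the mappings
$$T_jx=x-\psi(\langle\nu_j,x\rangle)\nu_j,\qquad j=1,2,$$
are nonexpansive. The number $t^*=h\log(\lambda^2h)$ satisfies $t^*\le C\lambda^{-a}$, and
$$\psi(t)=\lambda^{-2}(e^{t/h}-e)^+\ \ (t\le t^*),\qquad\psi(t^*)\ge h/2,\qquad\psi(t)\ge t-t^*. \tag{18}$$

*Step 2: the third mapping.* Given orthonormal $e_1,\dots,e_{2m}\in H'$, let
$$S\xi=\sum_{j=1}^{2m}\langle\xi,e_j\rangle e_{j+1},\qquad e_{2m+1}=e_1.$$
Let $O$ rotate the coordinates $(\zeta,\xi_1)$ through the angle $\phi=2\arctan\theta$ and fix the others. Define the nonexpansive affine mapping
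$$T_3(s,\zeta,\xi)=O((1-\kappa)s,\zeta,S\xi)-2\sigma b\theta e_{m+1}.$$
The linear part $\mathcal R$ of $R_3$ has coordinates
$$\kappa s,\qquad\zeta(1-\cos\phi)+\xi_{2m}\sin\phi,\qquad\xi_1-\zeta\sin\phi-\xi_{2m}\cos\phi,\qquad\xi_j-\xi_{j-1}\ \ (2\le j\le2m).$$
It is the identity on the remaining directions, and it is injective.

Using $\theta\sin\phi=1-\cos\phi$ and $\theta(1+\cos\phi)=\sin\phi$, we find that the unique fixed point of $T_3$ is
$$p=(0,\sigma b,q),\qquad q=\sigma b\theta\Big(\sum_{j\le m}e_j-\sum_{j>m}e_j\Big),\qquad\|q\|=m^{-a}.$$
Since $\langle\nu_j,p\rangle\le h$, we have $\Omega=\{p\}$. The vectors
$$w=\Big(\frac1\kappa,\,-\frac{\sigma b}2,\,-\frac{\sigma b}{2\theta}\sum_je_j\Big),\qquad w'=\Big(0,\,0,\,-\sum_j(q_1+\dots+q_j)e_j\Big)$$
satisfy
$$\mathcal Rw=(1,-\sigma b,0),\quad\mathcal Rw'=(0,0,-q),\quad\|w\|\le3/\kappa,\quad\|w'\|\le m^{1-a}. \tag{19}$$
In particular $g=\mathcal Rw+\mathcal Rw'$.

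*Step 3: the sign stays hidden.* We use a resisting oracle [20]; shift operators also underlie the residual lower bound of [21].

After the $j$th query is made, choose orthonormal $e_j,e_j'\in H'$ orthogonal to all earlier choices and to the first $j$ queries. Choose $e_m,e_m'$ in the same way at the end, and set $e_{m+j}=\sigma e_j'$. At the $j$th query,
$$S\xi=\sum_{i<j}\big(\langle\xi,e_i\rangle e_{i+1}+\langle\xi,e_i'\rangle e_{i+1}'\big),$$
and the constant term of $T_3$ is $-2b\theta e_1'$. Every answer thus involves only vectors already chosen, and does not depend on $\sigma$.

The output is therefore the same for both signs. For one sign, its second coordinate differs from $\sigma b$ by at least $b$. Fix that sign. This proves (ii).

*Step 4: an approximate trajectory.* Consider the scheme associated with $\sigma$, and write $c_i=c_i^\sigma$. Let $\chi_k=1$ for $k\ge m$ and $\chi_k=0$ otherwise. Put
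$$z_k=p+\rho_kw+\chi_k(2\alpha_k/c_3)w'.$$
For the points $v_j$ of (16) at $z_k$, write $\tau_j=\langle\nu_j,v_j\rangle$. By (19), these numbers are continuous functions of $\rho_k$ alone, and $\psi(\tau_j)=0$ when $\rho_k=0$. Let $\rho_k$ be the least nonnegative solution of
$$c_3\rho_k+c_1\psi(\tau_1)+c_2\psi(\tau_2)=2\alpha_k .$$
Then $\rho_k$ decreases, and $\rho_k,\psi(\tau_j)\le C/k$. The formulas for $v_j$ give
$$\tau_j=\rho_k/\kappa+\sigma\gamma_jb^2+O(1/k). \tag{20}$$
From these bounds and the last inequality of (18),
$$\rho_k/\kappa\le C\min\{\lambda^{1-a}/k,\ \lambda^{-a}+1/k\}\le Ck^{-a}.$$
Together with (19), this shows that $z_k\to p$ and that the variation condition of Lemma 8 holds.

*Step 5: the defect.* By construction,
$$Zz_k-2\alpha_kg=\big(0,\ b\Delta_k,\ 2(1-\chi_k)\alpha_kq\big),\qquad\Delta_k=\sum_{j=1}^2c_j(\gamma_j+\sigma)\psi(\tau_j).$$
The third component is $O(k^{-1-a})$. For the second, fix a large constant $C_0\ge1$ and distinguish three cases.

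If $k\le C_0b^{-2}$, then $b|\Delta_k|\le Cb/k\le Ck^{-3/2}$.

If $C_0b^{-2}\le k\le\lambda^{4/3}$, then $\psi(\tau_j)<h/2$, so $\tau_j\le t^*$. By (18) and (20),
$$\psi(\tau_j)=Ye^{\sigma\gamma_j/K_0}\big(1+O(1/(kb^2))\big)+O(\lambda^{-2}),$$
where $Y=\lambda^{-2}e^{\rho_k/(\kappa h)}\le C/k$. The leading terms cancel in $\Delta_k$, by (17). Hence
$$b|\Delta_k|\le C\big(1/(k^2b)+\lambda^{-2}\big)\le Ck^{-3/2}.$$

If $k\ge\lambda^{4/3}$, then $\rho_k/\kappa+C/k\le C\lambda^{-a-1/3}\le b^2$ for large $n$. Thus $\tau_j\le h$ and $\Delta_k=0$.

Since $a\le1/2$, the defect is $O(k^{-1-a})$ in every case. Lemma 8 proves (i). ∎

**Remark 11.** Let $1\le\gamma<2$, and choose $a\in(0,1/2]$ with $\gamma(1+a)<2$. By Theorem 10, no deterministic algorithm using $O(k^\gamma)$ evaluations can guarantee error $Ck^{-a}$, with a uniform constant, whenever one of the schemes has rate $a$. Hence the power 2 in Theorem 6 cannot be lowered. In particular, no such algorithm is faster than both schemes on all problems in the sense of Rhoades, even up to a fixed factor.

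**Remark 12.** The three mappings may be placed at indices $i,i+1,i+2$, with identities elsewhere. The formulas for $Z$ keep their form, so Theorems 9 and 10 hold whenever $(\omega_i)_{i\ge1}$ and $(\pi_i)_{i\ge1}$ are not proportional. We prove no lower bounds for proportional weights or for randomized algorithms. For a fixed $a\le1/2$, Theorems 6 and 10 place the best guaranteed exponent between $a/2$ and $a(1+a)/2$. Its exact value is left open.

## References

[1] P. Duan, "New hybrid steepest descent algorithms for equilibrium problem and infinitely many strict pseudo-contractions in Hilbert spaces," research article.

[2] F. E. Browder and W. V. Petryshyn, "Construction of fixed points of nonlinear mappings in Hilbert space," *J. Math. Anal. Appl.* 20 (1967), 197–228.

[3] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *J. Nonlinear Convex Anal.* 6 (2005), 117–136.

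[4] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," *Stud. Comput. Math.* 8, North-Holland, 2001, 473–504.

[5] S. N. He and W. W. Sun, "New hybrid steepest descent algorithms for variational inequalities over the common fixed points set of infinite nonexpansive mappings," *WSEAS Trans. Math.* 11 (2012), 83–92.

[6] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese J. Math.* 5 (2001), 387–404.

[7] P. Duan and A. Wang, "General iterative methods for equilibrium problems and infinitely many strict pseudocontractions in Hilbert spaces," *J. Appl. Math.* (2012), Article 602513.

[8] B. E. Rhoades, "Comments on two fixed point iteration methods," *J. Math. Anal. Appl.* 56 (1976), 741–750.

[9] C. Zălinescu, "On Berinde's method for comparing iterative processes," arXiv:1812.00958.

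[10] D. Körnlein, "Quantitative strong convergence for the hybrid steepest descent method," arXiv:1610.00517.

[11] "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," arXiv:2612.42517.

[12] P. L. Butzer and U. Westphal, "The mean ergodic theorem and saturation," *Indiana Univ. Math. J.* 20 (1971), 1163–1174.

[13] A. Neubauer, "On converse and saturation results for Tikhonov regularization of linear ill-posed problems," *SIAM J. Numer. Anal.* 34 (1997), 517–527.

[14] B. Hofmann, B. Kaltenbacher, C. Pöschl and O. Scherzer, "A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators," *Inverse Problems* 23 (2007), 987–1010.

[15] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *J. Differential Equations* 248 (2010), 1315–1344.

[16] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

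[17] Yu. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.* 27 (1983), 372–376.

[18] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.* 2 (2009), 183–202.

[19] G. Lan and R. D. C. Monteiro, "Iteration-complexity of first-order penalty methods for convex programming," *Math. Program.* 138 (2013), 115–139.

[20] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[21] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *Proc. ICML*, 2022.
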